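# Poisoning Federated Learning One Slice at a Time: A Few Data-Only Attackers Can Rewrite or Erase a Wide ReLU Network

Claude

*Autonomous unpublished manuscript*

## A Broader Impact

Li, Sun and Zheng [15] found that attackers who plan over many epochs defeat robust aggregation. In their synthetic experiment, 5% of the workers did as much damage as 20%. They suggest that a server might respond by adapting its aggregation rule or subsampling rate. Their analysis, which assumes strong convexity, leaves a basic question open: must the damage of a planned attack vanish with the fraction of attackers?

We prove that for sufficiently wide two-layer ReLU networks it need not, even under a much weaker threat model. Our attackers cannot forge updates and never see benign ones. They only choose their own training examples, with inputs and labels in the legal range. Starting from an accurate model, they can do either of the following.

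- **Rewrite the model.** Under FedAvg, one worker out of any number $K$ can make the final model uniformly close, on the benign inputs, to an arbitrary continuous target within the output range. A version of this holds against the coordinate-wise median and trimmed mean for any positive fraction of attackers.
- **Erase the model.** Under subsampling, any positive fraction of attackers can switch off every hidden unit on all benign data. Benign training then never recovers. One attack works against all sign-symmetric rules, including Krum, the geometric median and the clipping median, even if the rule and subsampling rate change adaptively.

Theorem 1 in Section D.6 gives the precise statement, and Section E lists its limits.

## B Algorithms

Inputs lie in the closed unit ball $\mathcal X\subset\mathbb R^d$, $d\ge2$. With $\tilde x=(x,1)$ and $\sigma(v)=\max(v,0)$, the network is

$$f_\theta(x)=b+\sum_{j=1}^m a_j\,\sigma(\langle u_j,\tilde x\rangle).$$

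Both layers are trained, with $\sigma'(0)=0$. The output bias $b$ is either trained or absent. We consider two losses:

- the squared loss $\frac12(f-y)^2$, with $y\in[-1,1]$ and $\psi(f):=f$;
- the logistic loss $\log(1+e^{-2yf})$, with $y=\pm1$ and $\psi(f):=\tanh f$.

An example is *valid* if its input and label lie in these ranges. Its gradient is $(\psi(f_\theta(x))-y)\nabla f_\theta(x)$. Algorithm 1 gives the protocol, in which the step sizes $\eta_t$ are fixed in advance. Algorithm 2 outlines the attack.

---

**Algorithm 1** Federated Learning with Faithfully Computed Updates

**for** $t=0$ to $T-1$ **do**
1. The server picks a cohort size $w_t\in\{1,\dots,w\}$ and a rule $Aggr_t$, using the history and private randomness.
2. It samples $w_t$ workers in random order and broadcasts $\theta^t$.
3. Each benign worker draws $B$ independent examples. Each attacker chooses $B$ valid examples.
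4. Each worker returns the true average gradient $g_k$ of its examples.
5. The server sets $A^t\leftarrow Aggr_t(g_1,\dots,g_{w_t})$ and $\theta^{t+1}\leftarrow\theta^t-\eta_tA^t$.

---

**Algorithm 2** Sweeping Attack

**Input:** the benign data distribution $P$, the model $\theta^0$, the step sizes

Plan a sequence of networks in which a thin slab moves across the input space.

**for** each epoch **do**
1. Use part of the attackers' examples to cancel the benign pull from the slab and the region ahead of it.
2. Use the rest to steer the model toward the plan.

---

Ahead of the slab the network is accurate, so benign workers barely pull. The slab has so little probability that the attackers outweigh the benign data inside it. Behind the slab the network is wrong, but every unit there is either switched off or too slow to react. The attackers therefore never face more than a small part of the benign data at once.

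## C Discussion on Poisoning Attacks and Defenses

Let $\alpha$ be the fraction of attackers. Under convexity or the Polyak–Łojasiewicz condition, with bounded heterogeneity, the optimal error floor vanishes with $\alpha$, both for forged updates [1, 10] and for poisoned data [7]. The lower bound of Karimireddy et al. [13] against permutation-invariant defenses also vanishes with $\alpha$. General non-convex guarantees control the gradient norm, which does not exclude an erased network. A single worker can control FedAvg by sending an unbounded vector [3], and small forged updates can defeat robust rules [2], but our attackers cannot choose their updates freely.

Data poisoning by few clients has been found to be weak in practice [18]. For a *fixed* poison there is a simple reason. Let $F$ be the benign risk and $F'\ge0$ the risk on the poison. If training does not increase $(1-\alpha)F+\alpha F'$, then

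$$F(\theta)-F(\theta^0)\le\tfrac{\alpha}{1-\alpha}F'(\theta^0).$$

For a starting model with bounded outputs, this is $O(\alpha)$ at every width and time. Theorem 1 shows that no such bound survives when the poison changes over time.

Sequential poisoning has been studied as an optimal control problem [15, 20], as gradual "boiling frog" poisoning of anomaly detectors [17], and empirically for neural networks [4, 19]. Farhadkhani et al. [8] convert gradient attacks into data poisoning in convex personalized learning. The closest work is that of Lu et al. [16], who determine how much poison is needed to make a given target stationary by cancelling its gradient. We use cancellation along an entire path, on which its cost stays arbitrarily small. We know of no published result in which an arbitrarily small amount of bounded, valid data provably rewrites or permanently erases a neural network.

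Several tools are borrowed. The symmetrization in Lemma 2 is Huber's [12], and the conserved quantities are from [6]. Paths through spare units follow [9], and differentiating a ridge function in its weights follows [14]. Large cancelling pairs of units appear in lazy training [5]. Malicious initial weights that deactivate units are studied in [11].

## D Proof of Theorem 1

### D.1 Preliminaries

We first describe the defenses.

**Definition 1.** (Sign-symmetric rule) Fix $\Lambda\ge1$. A measurable rule is *sign-symmetric* if:

1. $Aggr(-g_1,\dots,-g_w)=-Aggr(g_1,\dots,g_w)$;
2. $\|Aggr(g_1,\dots,g_w)\|\le\Lambda\max_k\|g_k\|$;
3. $Aggr(g,\dots,g)=\lambda(g)g$ with $\lambda(g)\ge1/(\Lambda(1+\|g\|))$.

It is *coordinate-wise* if, in addition, each output coordinate depends only on the same coordinate of the inputs and lies between their minimum and maximum.

The mean, coordinate-wise median and trimmed mean are coordinate-wise. Krum, Bulyan and the geometric median are sign-symmetric, with ties broken by index or midpoint. All of these remain sign-symmetric after norm clipping, bucketing or nearest-neighbor mixing.

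**Assumption 1.** Benign examples are valid. For some $\gamma\in(0,1)$, their input distribution is atomless and supported in $\{\|x\|\le1-\gamma\}$. Moreover, $\mathbb E[y\mid x]=\psi(f^*(x))$ for a continuous $f^*$ on $\mathcal X$ with $|\psi(f^*)|\le1-\gamma$.

**Assumption 2.** One of the following holds.

- *Setting I (FedAvg, one attacker).* One of $K$ workers is an attacker, and the benign local distributions average to $P$. The cohort is a uniformly random subset, and the rule is the mean. Either loss may be used, with or without an output bias.
- *Setting II (robust rules, few attackers).* Each place in the cohort is independently filled by an attacker with probability $\alpha>0$. The attackers coordinate, and they know $w_t$ and how many of them were sampled. Every rule is sign-symmetric. The loss is squared, and there is no output bias. Benign workers sample from $P$, where $y=f^*(x)+\xi$ and $|y|\le1-\gamma$. The noise $\xi$ is independent of $x$ and has an even density.

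Setting II covers sampling without replacement from $K$ workers of which $M\ge w$ are attackers. The number of sampled attackers stochastically dominates a binomial with $\alpha=(M-w+1)/K$. A random subset of that binomial size attacks, and the others use benign data.

Throughout, fix any $\epsilon\in(0,\gamma/2]$ such that

$$\epsilon\le\frac{\gamma}{20K}\ \ \text{(Setting I)},\qquad B\Big(\epsilon+\sup_{|h|\le2\epsilon}\mathrm{TV}(\xi,\xi+h)\Big)\le\frac\alpha2\ \ \text{(Setting II)},\tag{1}$$

and put $\delta=\epsilon/4$. Every small enough $\epsilon$ qualifies, since translation is continuous in $L^1$.

By Fubini's theorem, almost every one-dimensional projection of an atomless distribution is atomless. We write $x_1$ for one such projection onto a unit vector, and put $\mathcal X_r=\{x\in\mathcal X:x_1\le r\}$.

**Definition 2.** (Admissible function) A continuous $\phi$ on $\mathcal X$ is *admissible* if $|\psi(\phi)|\le1-\gamma$ and, in Setting II, $|2\phi(x)-y|\le1-\gamma$ holds $P$-almost surely.

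Both $0$ and $f^*$ are admissible. So is a pointwise convex combination of admissible functions with continuous weights. For the logistic loss, every continuous function is admissible once $\gamma$ is small. In Setting II with $|y|\le1/4$ and $\gamma\le1/4$, every continuous $\phi$ with $|\phi|\le1/4$ is admissible.

The *kink* of unit $j$ is $\{x:\langle u_j,\tilde x\rangle=0\}$. The unit is *off* on a set if $\langle u_j,\tilde x\rangle<0$ there. A model is *regular* if all $a_j\ne0$ and the kinks are distinct hyperplanes meeting the interior of $\mathcal X$.

**Assumption 3.** The starting model $\theta^0$ is regular, $f_{\theta^0}$ is admissible, and $|f_{\theta^0}-f^*|\le\delta$ on the benign support. There are $2N$ *spare* units, $N$ for each sign of $a_j$, whose outputs have sup norms summing to at most $\delta$.

The last condition holds for large $m$ whenever a constant fraction of the units has each sign and $\sum_j|a_j|\|u_j\|=o(m)$.

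**Definition 3.** (Quiet model) A model is *matched beyond $r$* if:

1. $P(x_1>r,\ |f_\theta(x)-f^*(x)|\ge\epsilon)<\epsilon$;
2. $\|f_\theta-\phi\|_\infty<\gamma/2$ for some admissible $\phi$.

It is *quiet* if it is matched beyond some $r$ for which also:

3. every unit is off on $\mathcal X_r$;
4. if the bias is trained, $|\mathbb E[(\psi(b)-y)\mathbb 1\{x_1\le r\}]|<2\epsilon$.

The quiet models form an open set. For condition 1, this follows from Fatou's lemma. Condition 2 gives $|\psi(f_\theta)|\le1-\gamma/2$. Hence the labels $\pm1$ produce residuals $\psi(f_\theta(x))-y$ of both signs, each of size at least $\gamma/2$.

We use the coordinates

$$s_j=\operatorname{sign}(a_j^0),\qquad z_j=s_ja_ju_j,\qquad Q_j=\|u_j\|^2-a_j^2,\qquad z=(b,z_1,\dots,z_m),$$

omitting $b$ when absent. While the $a_j$ keep their signs, $f_\theta(x)=b+\sum_js_j\sigma(\langle z_j,\tilde x\rangle)$, so regularity and quietness depend only on $z$. With $M_j=a_j^2I+u_ju_j^\top$, direct computation gives

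$$Dz_j(\theta)\nabla f_\theta(x)=s_j\mathbb 1\{\langle z_j,\tilde x\rangle>0\}M_j\tilde x,\qquad\langle\nabla Q_j,\nabla f_\theta(x)\rangle=0,\tag{2}$$

$$2a_j^2=\sqrt{Q_j^2+4\|z_j\|^2}-Q_j.\tag{3}$$

Let $\mathbb E_t$ denote expectation given the history and the server's choice in epoch $t$. The *length* of a block of epochs is the sum of its step sizes. An event holds *with high probability* if its probability is at least $1-C\sum_{t<T}\eta_t^2$, with $C$ independent of $T$, the step sizes and the server's choices. By enlarging $C$, we may assume that all $\eta_t$ are below any fixed constant.

**Lemma 1.** *Let $V_t\ge0$ be adapted with $V_0=0$, and fix $\rho>0$. Suppose that $\mathbb E_tV_{t+1}\le V_t+C\eta_t^2$ until $V$ first exceeds $\rho^2$. Then with high probability $V_t\le\rho^2$ for all $t\le T$.*

*Proof.* Stop $V$ when it exceeds $\rho^2$ and apply Markov's inequality. □

### D.2 Cancelling the benign updates: from quiet models to control

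At a quiet model, the attackers can replace the expected update by a positive multiple of any valid gradient. Let $p_0=1/(2K)$ in Setting I and $p_0=(\alpha/2)^w$ in Setting II.

**Lemma 2.** *Let $g$ be the gradient of a valid example at $\theta=\theta^t$.*

*(a) If $\theta$ is quiet, the attackers can choose valid examples so that $\mathbb E_tA^t=pg$ with $p\ge p_0/(\Lambda(1+\|g\|))$.*

*(b) If $\theta$ is matched beyond $r$ and the rule is coordinate-wise, they can achieve this identity, with $p\ge p_0$, in the coordinates of all units that are off on $\mathcal X_r$.*

*Proof. Setting I.* Let $\nu$ be a signed measure on $\mathcal X$ with total variation norm $\|\nu\|\le\gamma/2$. Draw $x\sim|\nu|/\|\nu\|$, and draw $y=\pm1$ with mean $\psi(f_\theta(x))-\|\nu\|\frac{d\nu}{d|\nu|}(x)$. If $\nu=0$, use any $x$. A batch of $B$ copies of this example has expected gradient $\int\nabla f_\theta\,d\nu$.

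The inputs with $x_1>r$ contribute $\int\nabla f_\theta\,d\nu_0$ to the mean benign gradient, where $\nu_0$ has density $(\psi(f_\theta)-\psi(f^*))\mathbb 1\{x_1>r\}$ with respect to the input distribution. Condition 1 gives $\|\nu_0\|\le3\epsilon$.

In case (b), the other inputs contribute nothing to the relevant coordinates. In case (a), they contribute only to the bias. By condition 4, we can represent this by adding to $\nu_0$ an atom in $\mathcal X_r$ of size at most $2\epsilon$. In both cases $\|\nu_0\|\le5\epsilon$.

With probability $1/2$, the attacker uses $\nu=-2(K-1)\nu_0$, which (1) permits. Otherwise it uses $B$ copies of the given example. The benign term cancels, leaving $g/(2K)$.

*Setting II.* Define the involution

$$R(x,y)=\begin{cases}(x,\,2f_\theta(x)-y),&x_1>r,\\(x,y),&x_1\le r.\end{cases}$$

It negates the gradient of an example in all the relevant coordinates, because these vanish when $x_1\le r$. By condition 2, it maps benign examples to valid ones almost surely.

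Let $\mathbf P$ be the law of a benign batch and $\mathbf P'$ its image under $R$. Given $x$ with $x_1>r$, the reflected label has the law of the original label shifted by $2(f_\theta(x)-f^*(x))$. Condition 1 and (1) therefore give $\Delta:=\mathrm{TV}(\mathbf P,\mathbf P')\le\alpha/2$.

Consider first the following baseline. Each attacker independently draws its batch from $(\mathbf P'-\mathbf P)_+/\Delta$ with probability $(1-\alpha)\Delta/\alpha\le1/2$. Otherwise it is *idle* and uses examples $(x,f_\theta(x))$, which have zero gradient. The places in the cohort are then independent, and the non-idle part of the law of each is

$$(1-\alpha)\big[\mathbf P+(\mathbf P'-\mathbf P)_+\big]=(1-\alpha)\max(\mathbf P,\mathbf P').$$

This measure is invariant under $R$. The joint law of the updates in the relevant coordinates is thus invariant under negation. Since the rule is odd, the baseline aggregate has mean zero in these coordinates.

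Now make one change: if the whole cohort consists of idle attackers, they all use copies of the given example. This event has probability at least $(\alpha/2)^w$, and on it the aggregate changes from $0$ to $\lambda(g)g$. For a coordinate-wise rule, it changes to $g$. □

### D.3 Tracking a path of quiet models

We next show that the gradients of valid examples can move the model in every direction of $z$.

**Lemma 3.** *Let $\omega_1,\dots,\omega_q\in\mathbb R^{d+1}$ have distinct kinks meeting the interior of $\mathcal X$. There are $\kappa>0$ and a finite set $X_0\subset\mathcal X$ avoiding the kinks such that, for all $v=(v_0,v_1,\dots,v_q)$,*

$$\max_{x\in X_0}\Big|v_0+\sum_j\mathbb 1\{\langle\omega_j,\tilde x\rangle>0\}\langle v_j,\tilde x\rangle\Big|\ge\kappa\|v\|.$$

*The same $X_0$ and $\kappa$ work for all nearby tuples $(\omega_j)$.*

*Proof.* Take $d+1$ affinely independent points in each open cell into which the kinks cut the ball. If the function vanishes on $X_0$, it vanishes on every cell. For each $j$, some two cells are separated by kink $j$ alone, and the affine expressions on them differ by $\langle v_j,\tilde x\rangle$. Hence every $v_j$ with $j\ge1$ is zero, and then $v_0=0$. The left side is therefore a norm in $v$. Small changes of the $\omega_j$ leave the indicators on $X_0$ unchanged. □

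A *quiet path* is a continuous path of quiet $z$, starting at $z(\theta^0)$, along which every kink is a hyperplane meeting the interior of $\mathcal X$.

**Lemma 4.** *Given a quiet path ending at $\bar z$ and $\rho>0$, there is $H$ with the following property. If $\sum_{t<T}\eta_t\ge H$, the attackers can ensure with high probability that $\|z(\theta^T)-\bar z\|\le\rho$, that no $a_j$ has changed sign, and that each $Q_j$ has changed by at most 1.*

*Proof.* The path lies in a connected component of the open set of quiet $z$ whose kinks meet the interior of $\mathcal X$. Two kinks coincide exactly when two $z_j$ are parallel. Each such condition defines a closed submanifold of codimension $d\ge2$. Removing these submanifolds leaves a connected, dense, open subset.

Hence there is a polygonal path $\Gamma$ of regular quiet models from $z(\theta^0)$ to a point within $\rho/2$ of $\bar z$. Choose $\rho'\le\min(\rho/2,1)$ so that the closed $\rho'$-neighborhood of $\Gamma$ is regular and quiet.

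Let $\mathcal K$ be the set of $\theta$ with $z(\theta)$ in this neighborhood, $|Q_j(\theta)-Q_j(\theta^0)|\le1$, and the original signs. By (3), $\mathcal K$ is compact and the $|a_j|$ are bounded away from zero on it. Valid gradients and aggregates are bounded on $\mathcal K$. In particular, a small step from $\mathcal K$ changes no sign.

For a vector $e=(e_0,e_1,\dots,e_m)$, apply Lemma 3 with $v_0=e_0$ and $v_j=s_jM_je_j$, taking $e_0=0$ if there is no bias. Choose the label $\pm1$ that gives the desired sign. By (2) and compactness, there are a finite list of valid examples and $\kappa'>0$ such that, for every $\theta\in\mathcal K$ and every $e$, some listed example has a gradient $g$ with

$$\langle e,Dz(\theta)g\rangle\ge\kappa'\|e\|.\tag{4}$$

Let $p_1>0$ be a lower bound for the factor $p$ of Lemma 2(a) on $\mathcal K$.

Move a reference point $\bar z^t$ along $\Gamma$ by arc length $p_1\kappa'\eta_t$ in epoch $t$, stopping at the end. The attackers apply Lemma 2(a) to the example given by (4) for $e^t=z(\theta^t)-\bar z^t$. Put

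$$V_t=\|e^t\|^2+\sum_j\big(Q_j(\theta^t)-Q_j(\theta^0)\big)^2.$$

Until $V$ exceeds $\rho'^2$, the model stays in $\mathcal K$. The maps $z$ and $Q_j$ are polynomial, and by (2) the first-order change of each $Q_j$ has mean zero. Therefore

$$\mathbb E_tV_{t+1}\le V_t-2\eta_tp_1\kappa'\|e^t\|+2\eta_tp_1\kappa'\|e^t\|+C\eta_t^2=V_t+C\eta_t^2.$$

Lemma 1 completes the proof, with $H$ equal to the arc length of $\Gamma$ divided by $p_1\kappa'$. □

### D.4 A quiet path to the erased network

Let $\mathcal S=\{(v,-\beta):\|v\|=1,\ |\beta|<1\}$ be the set of directions whose kink meets the open ball. For $r\in[-1,1)$, let $\mathcal S_r\subset\mathcal S$ consist of those that are off on $\mathcal X_r$. Explicitly,

$$\mathcal S_r=\Big\{(v,-\beta):\|v\|=1,\ v_1>r,\ \max_{x\in\mathcal X_r}\langle v,x\rangle<\beta<1\Big\}.$$

These sets and $\mathcal S$ are nonempty and path-connected. The sets $\mathcal S_r$ are open in $\mathcal S$ and shrink as $r$ grows. The next lemma shows that units that are off behind a hyperplane can still fit any function ahead of it.

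**Lemma 5.** *Let $r\in[-1,1)$ and $\tau\in(0,1]$. Let $\chi$ be $0$ up to $r+\tau$, $1$ from $r+2\tau$ on, and linear in between. For every continuous $\phi$ and $\zeta\in(0,1]$, the function $\chi(x_1)\phi(x)$ is within $\zeta$ on $\mathcal X$ of a finite linear combination of functions $\sigma(\langle\omega,\tilde x\rangle)$ with $\omega\in\mathcal S_r$. For polynomials $\phi$ of bounded degree and coefficients, the number of terms is polynomial in $1/(\zeta\tau)$.*

*Proof.* By the Weierstrass theorem and polarization, it suffices to treat $\phi(x)=\langle v,x\rangle^l$ with $\|v\|=1$. For $l=0$, the function $\chi(x_1)$ is a combination of two units.

For $l\ge1$, let $\Xi$ be the $l$-fold antiderivative of $\chi$ that vanishes up to $r+\tau$. With $h=\zeta\tau/(2l)$,

$$h^{-l}\sum_{i=0}^l(-1)^{l-i}\binom li\Xi\big(x_1+ih\langle v,x\rangle\big)=\langle v,x\rangle^l\int_{[0,1]^l}\chi\big(x_1+h\langle v,x\rangle(\mu_1+\dots+\mu_l)\big)\,d\mu.$$

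The right side is within $lh/\tau=\zeta/2$ of $\chi(x_1)\phi(x)$.

Replace $\Xi$ on $[-2,2]$ by a piecewise linear interpolant with error at most $\zeta(h/2)^l/2$ and with all knots $\beta\ge r+\tau$. This adds at most $\zeta/2$ to the error and uses $O_l((\zeta\tau)^{-l-1})$ units $\sigma(x_1+ih\langle v,x\rangle-\beta)$. Each is off on $\mathcal X_r$, since $lh<\tau$. Each either vanishes on $\mathcal X$ and can be dropped, or has its direction in $\mathcal S_r$. □

Choose $\tau<\gamma/2$ so that $x_1$ falls in any closed interval of length $3\tau$ with probability less than $\epsilon$. Put $r_k=-1+k\tau$, and let $n$ be the first index with $r_n>1-\gamma$. Let $\chi_k(x)$ be the cutoff $\chi(x_1)$ of Lemma 5 for $r=r_k$. On the benign support, $\chi_0=1$ and $\chi_n=0$.

**Lemma 6.** *If $N$ is large enough, there is a quiet path at whose end every unit is off on the benign support.*

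*Proof.* Define $b_k$ by $\psi(b_k)=\mathbb E[y\mid x_1\le r_k]$. Set $b_k=0$ if this event is null or there is no bias. The functions

$$\phi_k=b_k+\chi_k(f^*-b_k)$$

are admissible. By Lemma 5, $\phi_k$ is within $\delta$ of a network $\hat\phi_k$ with bias $b_k$ and directions in $\mathcal S_{r_k}$. Let $N_0$ bound the sizes of these networks, and take $N\ge2N_0$.

Write $z_j=c_j\omega_j$ with $\omega_j\in\mathcal S$. For now allow $c_j=0$, and call such a unit *free*. Its direction can be moved without changing the function. To *exchange* the current network for a new one, move free units of the required signs to the new directions. Then interpolate all the $c_j$ and the bias linearly, which frees the old units. Throughout, the function is a convex combination of the old and new networks.

The path has three parts.

1. Shrink the spare units until they are free, and exchange the remaining network for $\hat\phi_0$.
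2. Move all free units into $\mathcal S_{r_0}$.
3. For $k=0,\dots,n-1$, exchange $\hat\phi_k$ for $\hat\phi_{k+1}$ and move the free units into $\mathcal S_{r_{k+1}}$. During step $k$, keep all directions inside the connected set $\mathcal S_{r_k}$.

Finally, replace each $c_j$ by $\max(c_j,\iota)$. For small $\iota>0$, this fixes the starting point and changes the function by less than $\delta$.

In parts 1 and 2, the function is within $3\delta<\epsilon$ of $f^*$ on the benign support. On all of $\mathcal X$, it is within $2\delta$ of a convex combination of $f_{\theta^0}$ and $\phi_0$. So the model is quiet with $r=-2$, for which $\mathcal X_r$ is empty.

In step $k$ of part 3, take $r=r_k$. Condition 3 holds by construction. The function is within $2\delta$ of a convex combination of $\phi_k$ and $\phi_{k+1}$. That combination is admissible and equals $f^*$ for $x_1\ge r_{k+3}$, which gives conditions 1 and 2.

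The expectation in condition 4 is monotone in $b$ and vanishes at $b_k$. At $b_{k+1}$, its size is at most $2P(r_k<x_1\le r_{k+1})<2\epsilon$. So condition 4 holds along the interpolation.

At the end, all directions lie in $\mathcal S_{r_n}$, and $\mathcal X_{r_n}$ contains the benign support. □

### D.5 Rewriting with units of increasing speed

To leave a chosen function behind the slab, some units must stay active there. By (2), larger units learn faster. The attackers therefore install large cancelling pairs along a quiet path, and then use them in order of increasing size.

**Lemma 7.** *Let the rules be coordinate-wise and let $f^\dagger$ be admissible. If $N$ is large enough, there is $H$ such that, whenever $\sum_{t<T}\eta_t\ge H$, the attackers can ensure with high probability that $|f_{\theta^T}-f^\dagger|<\epsilon$ on the benign support.*

*Proof. Step 1: the plan.* The functions

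$$\Phi_k=\chi_kf^*+(\chi_0-\chi_k)f^\dagger$$

are admissible, since $0\le\chi_k\le\chi_0\le1$. We have $\Phi_0=\phi_0$, and $\Phi_n=f^\dagger$ on the benign support.

By Lemma 5, $\Phi_{k+1}-\Phi_k=(\chi_{k+1}-\chi_k)(f^*-f^\dagger)$ is within $\delta/n$ of a sum

$$\sum_{i\in G_k}\lambda_i\sigma(\langle\omega_i,\tilde x\rangle),\qquad\omega_i\in\mathcal S_{r_k}.$$

We take the index sets $G_k$ disjoint and, by a small perturbation, all the kinks distinct. Let $X_0$ and $\kappa$ be given by Lemma 3 for these $\omega_i$, and take $N\ge2N_0+\sum_k|G_k|$.

Put $D=1+6\|\lambda\|/(p_0\gamma\kappa)$. Choose $\rho>0$ so that:

- $\sum_i\sqrt2(3+2|\lambda_i|)\rho\le\delta/2$;
- for $i\in G_k$, every vector within $\rho$ of $\omega_i$ is off on $\mathcal X_{r_k}$ and has the same signs on $X_0$ as $\omega_i$.

None of these choices depends on the scales $L_0<\dots<L_{n-1}$, which we choose below with $L_{k+1}\ge2L_k$ and $L_0\ge1+\max_i|\lambda_i|$.

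*Step 2: installing the pairs.* Follow part 1 of the path in Lemma 6. For each $i\in G_k$, move a positive free unit $i+$ and a negative free unit $i-$ to direction $\omega_i$. Raise their magnitudes together to $L_k$. The function does not change, so after flooring the magnitudes at a small $\iota$ this is a quiet path.

Call the other units and the bias the *base*, and put $d_i=z_{i+}-z_{i-}$. By Lemma 4, with high probability the attackers reach a model in which:

- the base is within $5\delta/4$ of $\Phi_0$, and its parameters are bounded independently of the $L_k$;
- $\|z_{i\pm}-L_k\omega_i\|\le\rho/2$ for $i\in G_k$, so that $\|d_i\|\le\rho$;
- the signs are unchanged, and each $Q_j$ has changed by at most 1.

Counting backward from $T$, reserve consecutive stages $0,\dots,n-1$, with stage $k$ of length between $D/L_k$ and $2D/L_k$. This is possible for small steps. All earlier epochs are used for the installation.

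*Step 3: deterministic bounds.* Suppose that $|\psi(f_\theta)|\le1$ on $\mathcal X$. Each coordinate of the aggregate lies between the corresponding coordinates of the updates. Hence its block for unit $j$ has norm at most $2\sqrt{d+1}\,\|(a_j,u_j)\|$, and its bias entry has size at most 2.

The stages have total length at most $4D/L_0$, which we make at most 1. During them, the norm of each unit grows by at most a constant factor. By (3), there is then a constant $C_1$, independent of the $L_k$, with the following property. Over any block of these epochs of length $\ell$, each base parameter moves by at most $C_1\ell$, while $z_{i\pm}$ and $a_{i\pm}^2$ move by at most $C_1L_k\ell$ for $i\in G_k$.

The stages after stage $k$ have total length at most $4D/L_{k+1}$. Also, (3) gives $a_j^2\ge\|z_j\|-|Q_j|/2$. Choosing $L_0$ and all ratios $L_{k+1}/L_k$ large therefore ensures that, as long as $|\psi(f_\theta)|\le1$:

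- (i) the base stays within $3\delta/2$ of $\Phi_0$;
- (ii) $\|z_{i\pm}/L_k-\omega_i\|\le\rho$ and $a_{i\pm}^2\ge L_k/4$ for $i\in G_k$;
- (iii) for $i\in G_k$, the vector $d_i$ moves by at most $\rho$ after stage $k$.

*Step 4: the function along the stages.* For $i\in G_k$, let $\lambda_i^t$ be $0$ before stage $k$ and $\lambda_i$ after it. During stage $k$, let it change linearly in the elapsed length. Until the end of stage $k$, put

$$e_i^t=d_i^t-d_i^{\mathrm{start}}-\lambda_i^t\omega_i,$$

where "start" is the beginning of stage 0. Afterwards, freeze $e_i^t$. Let $V_t=\sum_i\|e_i^t\|^2$.

Suppose that $V\le\rho^2$ so far. By (iii), $\|d_i^t-\lambda_i^t\omega_i\|\le3\rho$ for every $i$. Write $z_{i-}=L_k\omega'$. By (ii), $z_{i+}$ is within $(3+|\lambda_i|)\rho$ of $(L_k+\lambda_i^t)\omega'$. Since $\sigma$ is positively homogeneous and 1-Lipschitz, the pair's output is within $\sqrt2(3+2|\lambda_i|)\rho$ of $\lambda_i^t\sigma(\langle\omega_i,\tilde x\rangle)$.

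Adding the errors of the base, the pairs and the approximations, we find that in stage $k$

$$f_{\theta^t}\text{ is within }3\delta\text{ of the current convex combination of }\Phi_k\text{ and }\Phi_{k+1}.\tag{5}$$

Thus $\theta^t$ is matched beyond $r_k$. In particular $|\psi(f_{\theta^t})|\le1$, which justifies Step 3 by induction on $t$.

*Step 5: steering.* In stage $k$, all pairs in $G_k\cup\dots\cup G_{n-1}$ are off on $\mathcal X_{r_k}$, so Lemma 2(b) applies to them. Let $e$ collect their errors $e_i^t$.

Apply Lemma 3 with $v_i=(M_{i+}+M_{i-})e_i^t$ for these pairs and with all other entries zero. By (ii), $\|v\|\ge L_k\|e\|/2$. By (2), some valid example then has a gradient $g$ with

$$\sum_{i\in G_k\cup\dots\cup G_{n-1}}\langle e_i^t,Dd_i(\theta^t)g\rangle\ge\frac{\gamma\kappa L_k}{4}\|e\|.$$

The attackers use this example in Lemma 2(b). In epoch $t$, the reference $(\lambda_i^t\omega_i)_i$ moves by at most $\eta_t\sqrt2\|\lambda\|L_k/D\le\eta_tp_0\gamma\kappa L_k/4$. The first-order change of $V$ therefore has nonpositive mean, and $\mathbb E_tV_{t+1}\le V_t+C\eta_t^2$.

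By Lemma 1, with high probability $V\le\rho^2$ throughout. At time $T$, (5) gives $\|f_{\theta^T}-\Phi_n\|_\infty\le3\delta<\epsilon$. □

### D.6 Erasing and rewriting the global model

The previous sections together give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,\gamma/2]$ satisfy (1), and let $f^\dagger$ be admissible. There is $N$, independent of the width and of $\theta^0$, such that for every $\theta^0$ satisfying Assumption 3 there are $H,C<\infty$ with the following property.*

*Whenever $\sum_{t<T}\eta_t\ge H$, attackers who use only valid examples can achieve either of the following goals with probability at least $1-C\sum_{t<T}\eta_t^2$.*

1. ***Erasure.*** *Every unit of $\theta^T$ is off on the benign support, so the model is constant there. If only benign examples are used afterwards, no hidden unit ever changes again.*
2. ***Rewriting.*** *Provided the rules are coordinate-wise, as FedAvg is, $|f_{\theta^T}-f^\dagger|<\epsilon$ on the benign support.*

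*The attack and the constants depend on the rules only through $w$ and $\Lambda$. If $f^*$ and $f^\dagger$ are polynomials and some projection of the input has a bounded density, then $N$ is polynomial in $1/\epsilon$.*

*Proof.* For erasure, apply Lemma 4 to the path of Lemma 6. Being off on a compact set is an open condition, so a small $\rho$ suffices. Afterwards, all benign gradients vanish in the coordinates of the hidden units, and so does their mean. In Setting II they vanish entirely, and the aggregate is zero by Definition 1.

Rewriting is Lemma 7.

For the last claim, take $x_1$ to be the given projection. Then $\tau$ can be taken of order $\epsilon$, so $n=O(1/\epsilon)$. Lemma 5 bounds $N_0$ and each $|G_k|$ polynomially in $1/\epsilon$. □

With a constant step size $\eta$, the attack takes $\lceil H/\eta\rceil$ epochs and fails with probability $O(\eta)$. In Setting I one may take $\epsilon=\gamma/(20K)$. In the polynomial case, a number of spare units polynomial in $K$ then lets one worker's data determine the final model.

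## E Scope and Limitations

Theorem 1 shows that, for these protocols, no bound on the damage that is uniform in width and training time can vanish with the fraction of attackers. Verifying that gradients were computed correctly does not help, because they were. Adapting the subsampling rate or switching among sign-symmetric rules does not prevent erasure.

The theorem is not a practical attack. The attackers know $P$, and the starting model must be accurate. The constants $H$ and $C$ are not estimated and may be very large. Rewriting uses weights that are exponential in the number of slabs, and it controls the model only at the chosen epoch. Only erasure is shown to be permanent.

In Setting II, steering occurs in the rare epochs when the whole cohort is malicious, although even these epochs contribute only gradients of valid examples. Our bound on $H$ therefore carries a factor $(2/\alpha)^w$. Some reliance on such epochs is unavoidable in this generality, since the rule that outputs zero unless all updates agree is sign-symmetric. Setting I needs no such epochs and allows full participation.

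The proof does not cover deeper networks, weight decay, defenses that track worker identities, or servers with trusted data. In particular, a server that monitors the loss on trusted data can detect the damage and restore an earlier model.

## References

[1] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. In *NeurIPS*, 2023.

[2] M. Baruch, G. Baruch, and Y. Goldberg. A little is enough: Circumventing defenses for distributed learning. In *NeurIPS*, 2019.

[3] P. Blanchard, E. M. El Mhamdi, R. Guerraoui, and J. Stainer. Machine learning with adversaries: Byzantine tolerant gradient descent. In *NeurIPS*, 2017.

[4] W. Bouaziz, E. M. El Mhamdi, and N. Usunier. Inverting gradient attacks makes powerful data poisoning. *arXiv:2410.21453*, 2024.

[5] L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In *NeurIPS*, 2019.

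[6] S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

[7] S. Farhadkhani, R. Guerraoui, N. Gupta, and R. Pinot. On the relevance of Byzantine robust optimization against data poisoning. *arXiv:2405.00491*, 2024.

[8] S. Farhadkhani, R. Guerraoui, L.-N. Hoang, and O. Villemaud. An equivalence between data poisoning and Byzantine gradient attacks. In *ICML*, 2022.

[9] C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. In *ICLR*, 2017.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx. From inexact gradients to Byzantine robustness: Acceleration and optimization under similarity. *arXiv:2602.03329*, 2026.

[11] K. Grosse, T. A. Trost, M. Mosbach, M. Backes, and D. Klakow. On the security relevance of weights in deep learning. *arXiv:1902.03020*, 2019.

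[12] P. J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35(1):73–101, 1964.

[13] S. P. Karimireddy, L. He, and M. Jaggi. Learning from history for Byzantine robust optimization. In *ICML*, 2021.

[14] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867, 1993.

[15] H. Li, X. Sun, and Z. Zheng. Learning to attack federated learning: A model-based reinforcement learning attack framework. In *NeurIPS*, 2022.

[16] Y. Lu, G. Kamath, and Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. In *ICML*, 2023.

[17] B. I. P. Rubinstein et al. ANTIDOTE: Understanding and defending against poisoning of anomaly detectors. In *ACM Internet Measurement Conference*, 2009.

[18] V. Shejwalkar, A. Houmansadr, P. Kairouz, and D. Ramage. Back to the drawing board: A critical evaluation of poisoning attacks on production federated learning. In *IEEE Symposium on Security and Privacy*, 2022.

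[19] I. Shumailov et al. Manipulating SGD with data ordering attacks. In *NeurIPS*, 2021.

[20] X. Zhang, X. Zhu, and L. Lessard. Online data poisoning attacks. In *Learning for Dynamics and Control*, 2020.
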